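# Uniform local quadratic convergence of an active-set Newton method for MPCCs near face-nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active-set Newton method of Izmailov and Solodov converges quadratically to a solution of a mathematical program with complementarity constraints (MPCC) satisfying MPCC-LICQ and the piecewise second-order sufficient condition (SOSC). Its radius of convergence, however, can collapse under arbitrarily small perturbations of the data. We give a method whose radius and Q-quadratic constant are the same for all problems near a reference problem, provided their second derivatives have a common Lipschitz constant. The limit is a strict local solution of the perturbed problem. We assume MPCC-LICQ and a face nondegeneracy condition at the reference solution, but no strict complementarity or strong stability. Face nondegeneracy lies between piecewise SOSC and strong SOSC. Given MPCC-LICQ and piecewise SOSC, it is also necessary: if it fails, no deterministic method using two derivatives converges superlinearly on all nearby problems. A uniformly bounded number of our iterations solve a combinatorial subproblem, and each of the others solves one linear system. An NP-hardness result explains the presence of such subproblems. For the reference problem itself, MPCC-LICQ and piecewise SOSC suffice.

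**Key words.** complementarity constraints, active-set method, Newton method, perturbations, uniform convergence, quadratic convergence

**AMS subject classifications.** 90C30, 90C31, 90C33, 65K10

## 1. Introduction

This paper concerns local Newton-type methods for the *mathematical program with complementarity constraints* (MPCC)

$$\min f(x)\quad\text{s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ \langle G(x),H(x)\rangle\le0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^n\to\mathbf R^m$ have Lipschitzian second derivatives. We ask how much of the region of convergence survives when the data change slightly.

We begin with notation. Put $F=(G,H)$, and for $j\in\{1,\dots,2m\}$ let $j^*=j\pm m$ be the other index of the same complementarity pair. The constraints read $F(x)\in D$, where

$$D=\{y\in\mathbf R^{2m}\mid y\ge0,\ y_jy_{j^*}=0\ \ \forall j\}.$$

For an index set $Z$, let $Z^\circ=\{j\in Z\mid j^*\in Z\}$. The rows of a matrix $A$ are denoted by $A_j$, and $Q[\xi]=\langle Q\xi,\xi\rangle$. The MPCC-Lagrangian is $\mathcal L(x,\mu)=f(x)-\langle\mu,F(x)\rangle$. A feasible $x$ is *strongly stationary*, with multiplier $\mu$, if

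$$\frac{\partial\mathcal L}{\partial x}(x,\mu)=0,\qquad \mu_jF_j(x)=0\ \ \forall j,\qquad \mu_j\ge0\ \text{ if }F_j(x)=F_{j^*}(x)=0 .$$

Fix *reference data* $(\bar f,\bar F)$ and a local solution $\bar x$ of the corresponding problem. Let $I=\{j\mid\bar F_j(\bar x)=0\}$ and $\bar A=\bar F'(\bar x)$. *MPCC-LICQ* means that

$$\bar A_j,\ j\in I,\quad\text{are linearly independent.} \tag{1.2}$$

Under (1.2), $\bar x$ is strongly stationary with a unique multiplier $\bar\mu$ [17, Theorem 2]. Put $\bar w=(\bar x,\bar\mu)$, let $\bar Q$ be the Hessian in $x$ of the reference Lagrangian at $\bar w$, and set

$$\bar W=\{j\in I^\circ\mid\bar\mu_j=0\}.$$

For $W\subset Z^\circ$, define the cone

$$\mathcal K_A(Z,W)=\{\xi\mid A_j\xi=0,\ j\in Z\setminus W;\ \ A_j\xi\ge0,\ (A_j\xi)(A_{j^*}\xi)=0,\ j\in W\}.$$

Under (1.2), $\bar Q$ is nonnegative on $\mathcal K_{\bar A}(I,\bar W)$ [17, Theorem 7]. The *piecewise SOSC* is

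$$\bar Q[\xi]>0\quad\forall\,\xi\in\mathcal K_{\bar A}(I,\bar W)\setminus\{0\}. \tag{1.3}$$

At a strongly stationary point, it implies strict local optimality.

Izmailov and Solodov [8] identify $I$ by the thresholding technique of [4], and then apply the Newton–Lagrange method to the *tightened problem*

$$\min f(x)\quad\text{s.t.}\quad F_Z(x)=0 \tag{1.4}$$

with $Z=I$. Their main result [8, Theorem 2.1] gives quadratic convergence to $\bar w$ under (1.2) and (1.3). The starting point must be close to $\bar x$ and to a Lagrange multiplier of (1.1) that satisfies the usual SOSC.

The required closeness depends on the smallest positive component of $F$ at the solution. If $\bar W\neq\emptyset$, a perturbation can make this component arbitrarily small. The method may then converge to a point that is not strongly stationary, from starting points arbitrarily close to $\bar w$ (Example 4.1). This is the situation met in parametric problems whenever the active set is about to change.

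To formulate a statement free of this defect, fix a closed ball $\mathcal B$ centered at $\bar x$. Let $\Delta=\Delta(f,F)$ be the sum of the norms of the differences between $F,f',F',f'',F''$ and their reference counterparts at $\bar x$. Define

$$\mathcal P(\delta,\ell)=\{(f,F)\mid \Delta(f,F)\le\delta,\ \ f''\text{ and }F''\text{ are }\ell\text{-Lipschitzian on }\mathcal B\}.$$

We want one neighborhood of $\bar w$, and one rate constant, for the whole class.

Call $E\subset\bar W$ a *release set* if $E^\circ=\emptyset$. We say that the *face nondegeneracy condition* (FNC) holds at $\bar x$ if, for every release set $E$,

$$\bar Q\text{ is positive definite on }\ker\bar A_{I\setminus E},\text{ or takes a negative value there.} \tag{1.5}$$

Thus FNC excludes only restrictions of $\bar Q$ that are positive semidefinite and singular. It is implied by the strong second-order condition of [7], which requires positive definiteness for every $E$. It follows from (1.3) when $\bar W$ lies within a single pair, since $\xi$ or $-\xi$ then belongs to the cone in (1.3) for each $\xi\in\ker\bar A_{I\setminus E}$. In all cases, (1.5) holds for $\bar Q+t\,\mathrm{Id}$ with all but finitely many $t$.

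By a *pattern* we mean a couple $(Z,W)$ such that $Z\subset I$, $Z$ meets every pair $\{j,j^*\}$, and $W\subset Z^\circ$. A pattern is *positive* if $\bar Q$ is positive on $\mathcal K_{\bar A}(Z,W)\setminus\{0\}$.

**Proposition 1.1.** *Assume (1.2) and FNC. Let $(Z,W)$ be a pattern with $(I\setminus Z)\cup W\subset\bar W$, and let $(Q,A)$ be close enough to $(\bar Q,\bar A)$. If $Q$ is nonnegative on $\mathcal K_A(Z,W)$, then it is positive on $\mathcal K_A(Z,W)\setminus\{0\}$. In particular, (1.3) holds.*

*Proof.* Suppose that $Q[\xi]=0$ for a nonzero $\xi$ in the cone. Then

$$E=(I\setminus Z)\cup\{j\in W\mid A_j\xi>0\}$$

is a release set, and $\xi\in\ker A_{I\setminus E}$. For any $\eta$ in this subspace, $\xi+t\eta$ stays in the cone when $|t|$ is small. Hence $\langle Q\xi,\eta\rangle=0$ and $Q[\eta]\ge0$, so that $Q$ is positive semidefinite and singular on the subspace. By (1.2), the subspace depends continuously on $A$. Both alternatives in (1.5) therefore persist near $(\bar Q,\bar A)$, a contradiction. For the last assertion, take $(Z,W)=(I,\bar W)$. □

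We shall repeatedly use the following observation. If $y\in D$, $\mu_jy_j=0$ for all $j$, and $(y,\mu)$ is close enough to $(\bar F(\bar x),\bar\mu)$, then

$$j\in I,\ y_j>0\quad\Longrightarrow\quad j\in\bar W. \tag{1.6}$$

Indeed, $y_{j^*}=0$ forces $j^*\in I$, and $\mu_j=0$ forces $\bar\mu_j=0$.

Several other local methods are available for (1.1). Piecewise SQP [11] needs the same assumptions as [8]. Stabilized SQP needs the usual SOSC but no constraint qualification [5]. The Levenberg–Marquardt method of [6] relies on an error bound, and the semismooth Newton method of [7] converges to M-stationary points under MPCC-LICQ and a strong second-order condition. Closest to our work is SQP with complementarity constraints kept in the subproblems, introduced by Scholtes [18] and recently analyzed without strict complementarity by Nurkanović [15]. These convergence results are stated for one fixed problem.

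Uniform convergence of Newton's method under perturbations is known for strongly regular generalized equations [16, 3]. That theory does not cover our setting. For instance, minimizing $\|x\|^2/2-p(x_1+x_2)$ subject to $0\le x_1\perp x_2\ge0$ gives one local solution for $p=0$ and two for every $p>0$; see [9] for strong stability in MPCC.

Our main result, Theorem 2.6, establishes Q-quadratic convergence uniformly over $\mathcal P(\delta,\ell)$ under MPCC-LICQ and FNC. Theorem 3.1 shows that, under the assumptions of [8], FNC is exactly the condition that makes such a result possible. For the reference problem alone, FNC is not needed (Theorem 2.3).

We use the subproblems of [18] and the tightened steps of [8]. The new ingredient is the rule for selecting a solution of the subproblem. Neither the nearest local solution, as is customary in SQP theory [2], nor the global solution works (Examples 4.2 and 4.3). We take the nearest local solution that is optimal in a ball of radius comparable to the step. The price relative to [8] is a bounded number of combinatorial subproblems; see section 3.2.

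## 2. Local algorithm

For $P=(g,Q,a,A)$, consider the problem

$$\min\ q(d)=\langle g,d\rangle+\tfrac12Q[d]\quad\text{s.t.}\quad y(d)=a+Ad\in D. \tag{2.1}$$

To $w=(x,\mu)$ we attach

$$P(w)=\Big(f'(x),\frac{\partial^2\mathcal L}{\partial x^2}(w),F(x),F'(x)\Big),\qquad \rho(w)=\Big\|\frac{\partial\mathcal L}{\partial x}(w)\Big\|+\big\|\min\{|\mu|,|F(x)|\}\big\|,$$

with the minimum taken componentwise. Let $\bar P$ be $P(\bar w)$ for the reference data. Given $\rho\ge0$, a local solution $d$ of (2.1) is called *$\rho$-protected* if

$$q(d)\le q(d')\quad\text{for all feasible }d'\text{ with }\|d'\|<2\|d\|+\rho. \tag{2.2}$$

**Algorithm 2.1.**

**Preliminary step.** Choose $w^0=(x^0,\mu^0)$. Set $k=0$ and $M=1$.

**Protected step.** Find a $\rho(w^k)$-protected point $d^k$ of least norm for (2.1) with $P=P(w^k)$, and its multiplier $\mu^{k+1}$. Set

$$x^{k+1}=x^k+d^k,\qquad y^{k+1}=F(x^k)+F'(x^k)d^k,\qquad r_k=\|d^k\|+\rho(w^k). \tag{2.3}$$

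If $r_k=0$, stop. Otherwise, double $M$.

**Identification step.** If some $y_j^{k+1}$ lies in $(Mr_k^2,r_k)$, increase $k$ by 1 and go to **Protected step**. Otherwise, set $Z=\{j\mid y^{k+1}_j\le Mr_k^2\}$ and increase $k$ by 1.

**Active-set step.** With $(g,Q,a,A)=P(w^k)$, solve the Newton–Lagrange system for (1.4),

$$g+Q\tilde d=A^{\rm T}\tilde\mu,\qquad a_Z+A_Z\tilde d=0,\qquad\tilde\mu_j=0,\ j\notin Z,$$

and put $\tilde r=\|\tilde d\|+\rho(w^k)$. If the system is singular, or if $\tilde\mu_j<-M\tilde r^2$ for some $j\in Z^\circ$, discard this trial and go to **Protected step**. Otherwise, set $(d^k,\mu^{k+1})=(\tilde d,\tilde\mu)$, apply (2.3), increase $k$ by 1, and repeat **Active-set step**.

The algorithm has no parameters, and it evaluates the data at one point per iteration. If it stops, we continue the sequence as a constant one, with $r_i=0$.

Throughout this section (1.2) is assumed, and $C$ denotes constants depending only on the reference data and on $\ell$. We first record the estimates common to both kinds of steps.

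Let $(f,F)\in\mathcal P(\delta,\ell)$ with $\delta$ small, and let $w$ be close to $\bar w$. Consider a short step $d$ of either kind, with $Z\subset I$ in the active-set case. Write $w^+=(x+d,\mu^+)$, $y=y(d)$, and $r=\|d\|+\rho(w)$. The multiplier $\mu^+$ exists and is unique by (1.2). It vanishes outside $I$, and

$$A^{\rm T}(\mu^+-\mu)=\frac{\partial\mathcal L}{\partial x}(w)+Qd,\qquad \mu_j^+y_j=0\ \ \forall j.$$

These relations give $\rho(w)\le C\|w^+-w\|$. Since $|\mu_j|\le\rho(w)$ for $j\notin I$, they also give $\|\mu^+-\mu\|\le Cr$. With Taylor's formula, we obtain

$$r/C\le\|w^+-w\|\le Cr,\qquad \rho(w^+)+\|F(x+d)-y\|\le Cr^2. \tag{2.4}$$

Let $\Phi_Z(w)=(\frac{\partial\mathcal L}{\partial x}(w),F_Z(x))$, considered on those $w$ whose multiplier vanishes outside $Z$. If $(Z,W)$ is a positive pattern, then $\bar Q$ is positive definite on $\ker\bar A_Z$. The Jacobian of $\Phi_Z$ is then close to a fixed nonsingular matrix. Hence the active-set system is nonsingular, and for $w,w'$ near $\bar w$,

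$$\|w-w'\|\le C\|\Phi_Z(w)-\Phi_Z(w')\|,\qquad r\le C\|\Phi_Z(w)\|,\qquad\|\Phi_Z(w^+)\|\le Cr^2. \tag{2.5}$$

The last two inequalities refer to the active-set trial from $w$.

**Lemma 2.1.** *The set of $\rho$-protected points of (2.1) is closed.*

*Proof.* Let $d^\nu\to d$, with each $d^\nu$ protected. Then $d$ is feasible and satisfies (2.2). If $\|d\|+\rho>0$, the ball in (2.2) is a neighborhood of $d$, and we are done.

It remains to consider $d=0$, $\rho=0$, $d^\nu\ne0$. Near $0$ the feasible set coincides with a cone. For large $\nu$, the function $t\mapsto q(td^\nu)$ is therefore stationary at $t=1$, which yields

$$q(d^\nu)=-\tfrac12Q[d^\nu]=\tfrac12\langle g,d^\nu\rangle .$$

Since $q(d^\nu)=O(\|d^\nu\|^2)$, (2.2) rules out directions $\xi$ of the cone with $\langle g,\xi\rangle<0$. Thus $q(d^\nu)\ge0=q(0)$, and (2.2) shows that $0$ is a local solution. □

In particular, a protected point of least norm exists as soon as some protected point does. The next lemma produces one.

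**Lemma 2.2.** *There exist $\delta_1>0$ and $N_1\ge1$ with the following property. Let $(Z,W)$ be a positive pattern, $\|P-\bar P\|\le\delta_1$, $0\le\rho\le\lambda$, and let $\mu$ satisfy*

$$\|g-A^{\rm T}\mu\|\le\lambda,\qquad |a_j|\le\lambda\ \ (j\in Z),\qquad\mu_j\ge-\lambda\ \ (j\in W),$$

$$a_j>N_1^2\lambda\ \text{ and }\ \mu_j=0\ \ (j\notin Z),\qquad \mu_j>N_1^2\lambda\ \ (j\in Z^\circ\setminus W).$$

*Then (2.1) has a $\rho$-protected point of norm at most $N_1\lambda$.*

*Proof.* The case $\lambda=0$ follows from the case $\lambda>0$ by Lemma 2.1. Suppose that the assertion fails, with $\lambda>0$, for $\delta_1=1/\nu$, $N_1=\nu$, and every $\nu$. We pass to a subsequence with a fixed pattern, omit the index $\nu$, and put $R=\nu\lambda$.

For large $\nu$ and $\|d\|\le R$, we have $y_j(d)>0$ for $j\notin Z$. If such a $d$ is feasible, then $y_j(d)=0$ for $j\in Z\setminus Z^\circ$, and

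$$q(d)+\langle\mu,a\rangle=\langle g-A^{\rm T}\mu,d\rangle+\sum_{j\in Z^\circ}\mu_jy_j(d)+\tfrac12Q[d]. \tag{2.6}$$

By (1.2), the equation $y_Z(d)=0$ has a solution of norm $O(\lambda)$. This solution is feasible, and the right-hand side of (2.6) is $O(\lambda^2)$ there.

Now let $d$ minimize $q$ over the feasible points with $\|d\|\le R$. The first term on the right of (2.6), and the terms with $j\in W$, are bounded below by $-O(\lambda R)$. Consequently,

$$\sum_{j\in Z^\circ\setminus W}\frac{\mu_j}{R}\,\frac{y_j(d)}{R}+\tfrac12Q[d/R]\le o(1).$$

Along a subsequence, $d/R\to\xi$ and $y_j(d)/R\to\bar A_j\xi$ for $j\in Z$. Since $\mu_j/R>\nu$ in the sum, we get $\bar A_j\xi=0$ for $j\in Z^\circ\setminus W$. Hence $\xi\in\mathcal K_{\bar A}(Z,W)$ and $\bar Q[\xi]\le0$, which forces $\xi=0$. Thus $2\|d\|+\rho<R$ for large $\nu$. So $d$ is protected and has norm below $\nu\lambda$, a contradiction. □

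Under (1.3), the pattern $(I,\bar W)$ is positive. Applying Lemma 2.2 with this pattern and with $\bar\mu$, we see that a protected step from any $w$ near $\bar w$ is well defined, and that

$$r\le C\big(\Delta+\|w-\bar w\|\big). \tag{2.7}$$

We can now check that the convergence result of [8] is retained.

**Theorem 2.3.** *Assume (1.2) and (1.3), and apply Algorithm 2.1 to the reference problem. If $w^0$ is close enough to $\bar w$, then the iterates are well defined and converge Q-quadratically to $\bar w$. The number of protected steps is bounded independently of $w^0$.*

*Proof.* We claim that if $w$ is near $\bar w$, $y\in D$, and $\mu_jy_j=0$ for all $j$, then

$$\|w-\bar w\|\le C\Big(\Big\|\frac{\partial\mathcal L}{\partial x}(w)\Big\|+\|F(x)-y\|\Big). \tag{2.8}$$

Otherwise there is a sequence with $t=\|w-\bar w\|\to0$, with the residual on the right being $o(t)$, and with $(w-\bar w)/t\to(\xi,\eta)\ne0$. Then $y=\bar F(\bar x)+t\bar A\xi+o(t)$ and $\bar Q\xi=\bar A^{\rm T}\eta$. By (1.6), $\xi\in\mathcal K_{\bar A}(I,\bar W)$. Moreover, $\eta_j=0$ whenever $j\notin I$ or $\bar A_j\xi>0$, because then $\mu_j=\bar\mu_j=0$. Thus $\bar Q[\xi]=0$. Now (1.3) gives $\xi=0$, and (1.2) gives $\eta=0$. This proves (2.8).

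For a protected step, or an active-set trial with $Z=I$, we have $r\le C\|w-\bar w\|$ by (2.7) or (2.5). By (2.4) and (2.8),

$$\|w^+-\bar w\|+\|y-\bar F(\bar x)\|\le C_0r^2$$

with a fixed $C_0$. Choose $i\ge1$ with $2^i\ge C_0$. As long as $M\le2^i$ and $w^0$ is close enough to $\bar w$, a successful identification gives $Z=I$, so every step reduces the error quadratically. Once $M=2^i$, the identification succeeds and every subsequent trial is accepted. □

If $(x^0,\lambda^0)$ is close to $\bar x$ and to any Lagrange multiplier of (1.1), then

$$\mu^0=\big(\lambda_G^0-\lambda_0^0H(x^0),\ \lambda_H^0-\lambda_0^0G(x^0)\big)$$

is close to $\bar\mu$ [8, Proposition 1.1]. The starting points of [8] are therefore covered.

For perturbed problems there is no distinguished solution with which to compare the iterates. We show instead that protection is passed from one subproblem to the next.

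**Lemma 2.4.** *Assume FNC. There exist $\delta_2>0$, $N_2\ge2$, and $c\ge2$ with the following property. Let $\|P-\bar P\|\le\delta_2$ and $0<\tau\le\delta_2$. Suppose that $d=0$ minimizes $q$ over the feasible points of (2.1) with $\|d\|<N_2\tau$, with multiplier $\mu$, and that no $a_j$ lies in $(\tau,N_2\tau)$. Put*

$$Z=\{j\mid a_j\le\tau\},\qquad W=\{j\in Z^\circ\mid\mu_j\le\tau\}.$$

*Then $\mu_j\ge-c\tau$ for $j\in Z^\circ$, and $(Z,W)$ is a positive pattern.*

*Proof.* For small $\delta_2$ we have $Z\subset I$, and $Z$ meets every pair because $a\in D$. Since $g=A^{\rm T}\mu$, the multiplier $\mu$ is close to $\bar\mu$. By (1.6), $I\setminus Z\subset\bar W$. Also $W\subset\bar W$, because $\bar\mu_j\ge0$ on $I^\circ$. As $\langle\mu,a\rangle=0$ and $\mu$ vanishes outside $Z$,

$$q(d)=\sum_{j\in Z}\mu_jy_j(d)+\tfrac12Q[d]. \tag{2.9}$$

Given $j\in Z^\circ$, use (1.2) to choose $d$ with $\|d\|\le C\tau$, $y_j(d)=\tau$, and $y_i(d)=0$ for the other $i\in Z$. If $N_2$ is large, $d$ is feasible and $q(d)\ge0$. Then (2.9) gives $\mu_j\ge-c\tau$, with $c$ independent of $N_2$.

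Suppose that positivity fails for $\delta_2=1/\nu$, $N_2=\nu$, and all large $\nu$. We may take the pattern to be fixed. By Proposition 1.1, there exists $\xi\in\mathcal K_{\bar A}(Z,W)$ with $\bar Q[\xi]<0$. Put $R=\sqrt\nu\,\tau$. By (1.2), there exists $d=R\xi+o(R)$ with $y_Z(d)=R\bar A_Z\xi$. For large $\nu$, this $d$ is feasible and $\|d\|<\nu\tau$. But (2.9) gives

$$q(d)\le O(\tau R)+\tfrac12R^2\bar Q[\xi]+o(R^2)<0,$$

a contradiction. □

**Lemma 2.5.** *Assume FNC. There exist $\delta_3>0$ and $N_3$ with the following property. Let $P$ and $P'=(g',Q',a',A')$ be within $\delta_3$ of $\bar P$. Suppose that $0$ is optimal for the problem (2.1) with data $P'$ among its feasible points of norm less than $r$, where $r\le\delta_3$, with multiplier $\mu$. If*

$$\|a-a'\|\le\lambda,\qquad\|g-A^{\rm T}\mu\|\le\lambda,\qquad0\le\rho\le\lambda,\qquad0<N_3\lambda\le r,$$

*then (2.1) with data $P$ has a $\rho$-protected point of norm at most $N_3\lambda$.*

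*Proof.* Put $\delta_3=\min\{\delta_1,\delta_2\}$, $L=\max\{N_2,cN_1^2+2\}$, and $N_3=L^{4m+1}$. One of the $4m+1$ disjoint intervals

$$(L^i\lambda,L^{i+1}\lambda),\qquad i=0,\dots,4m,$$

contains none of the $4m$ numbers $a_j',\mu_j$. Let $\tau$ be its left endpoint. Since $L\tau\le r$, Lemma 2.4 applies to $P'$ and yields a positive pattern $(Z,W)$.

We have $|a_j|\le2\tau$ on $Z$, and $a_j\ge(L-1)\tau$, $\mu_j=0$ outside $Z$. Furthermore, $\mu_j\ge-c\tau$ on $W$, and $\mu_j\ge L\tau$ on $Z^\circ\setminus W$. Lemma 2.2, with $c\tau$ in place of $\lambda$, gives a protected point of norm at most $N_1c\tau\le N_3\lambda$. □

We are ready for the main result.

**Theorem 2.6.** *Let $\bar x$ be a local solution of the reference problem satisfying MPCC-LICQ and FNC. For every $\ell>0$ there exist $\delta>0$, $\Gamma>0$, and an integer $i_0$ such that the following holds for every $(f,F)\in\mathcal P(\delta,\ell)$ and every $w^0$ with $\|w^0-\bar w\|\le\delta$.*

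(a) *Algorithm 2.1 is well defined, and its iterates converge to some $w^\infty=(x^\infty,\mu^\infty)$ with*

$$\|w^\infty-\bar w\|\le\Gamma\big(\Delta(f,F)+\|w^0-\bar w\|\big).$$

(b) *The point $x^\infty$ is a strict local solution of (1.1). It satisfies MPCC-LICQ and piecewise SOSC, with multiplier $\mu^\infty$.*

(c) *For all $k\ge0$,*

$$\|w^{k+1}-w^\infty\|\le\Gamma\|w^k-w^\infty\|^2\le\tfrac12\|w^k-w^\infty\|.$$

(d) *At most $i_0+4|\bar W|$ iterations are protected steps. Each of the others solves one linear system.*

*Proof.* Two constants $C_1,C_2$, depending only on the reference data and $\ell$, appear in Step 2. Fix $i_0\ge1$ with

$$2^{i_0}\ge\max\{C_1+1,\ 2C_2+1\},$$

and put $\bar M=2^{i_0+4|\bar W|}$. We analyze the variant of the algorithm in which $M$ is not allowed to grow beyond $\bar M$. Once (d) is proved for this variant, the cap is never used, and the two algorithms coincide.

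Below, $K$ denotes constants that may also depend on $\bar M$. The number $\delta$ is chosen last.

*Step 1: decrease of the steps.* By Proposition 1.1, (1.3) holds. So the first step is well defined, and (2.7) bounds $r_0$. We prove by induction that step $l\ge1$ is well defined and

$$r_l\le Kr_{l-1}^2\le r_{l-1}/4. \tag{2.10}$$

As long as (2.10) holds, (2.4) keeps the iterates within $C\delta$ of $\bar w$, so that all the preceding estimates apply. Let $k\le l-1$ be the last protected step. We may assume $r_k>0$.

Write $(g,Q,a,A)=P(w^k)$ and move the origin of the subproblem to $d^k$. This gives the data

$$P'=(g+Qd^k,\ Q,\ y^{k+1},\ A).$$

By (2.2), $0$ is optimal for $P'$ among the feasible points of norm less than $r_k$, with multiplier $\mu^{k+1}$.

Suppose first that the identification failed, so that $l=k+1$. By (2.4), Lemma 2.5 applies to $P'$ and $P(w^{k+1})$, with $\lambda=Cr_k^2$. Hence the protected step $l$ is well defined, and

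$$r_{k+1}\le Cr_k^2. \tag{2.11}$$

Suppose next that the identification produced $Z$. Apply Lemma 2.4 to $P'$ twice, with $\tau=Mr_k^2$ and with $\tau=r_k^{3/2}$. For small $\delta$, both choices are admissible and give the same set $Z$. The first yields

$$\mu_j^{k+1}\ge-cMr_k^2,\qquad j\in Z^\circ. \tag{2.12}$$

The second shows that $(Z,W)$ is positive for $W=\{j\in Z^\circ\mid\mu_j^{k+1}\le r_k^{3/2}\}$.

The multiplier $\mu^l$ vanishes outside $Z$. We have

$$\rho(w^l)+\|\Phi_Z(w^l)\|\le Kr_{l-1}^2,\qquad\mu^l_j\ge-Kr_{l-1}^2\ \ (j\in Z^\circ). \tag{2.13}$$

For $l=k+1$, this follows from (2.4), (2.12), and the definition of $Z$. For $l>k+1$, it follows from (2.4), (2.5), and the acceptance test.

By the induction hypothesis, $\|w^l-w^{k+1}\|\le Kr_k^2$. Therefore

$$F_j(x^l)\ge r_k/2\ \ (j\notin Z),\qquad\mu_j^l\ge r_k^{3/2}/2\ \ (j\in Z^\circ\setminus W). \tag{2.14}$$

By (2.5) and (2.13), the trial from $w^l$ is well defined, and $\tilde r\le Kr_{l-1}^2$. If it is accepted, (2.10) holds, and $y^{l+1}\in D$ by (2.14).

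If it is discarded, apply Lemma 2.2 to $P(w^l)$ with $\lambda=Kr_{l-1}^2$. Its hypotheses follow from (2.13) and (2.14), since $N_1^2\lambda<r_k^{3/2}/2$ for small $\delta$. The protected step is then well defined and satisfies (2.10).

The constants in (2.11) and (2.13) do not depend on the one in (2.10), so the induction is complete.

It follows that $w^k\to w^\infty$ and $\|w^k-w^\infty\|\le Cr_k$. In the other direction,

$$\|w^k-w^\infty\|\ge\|w^{k+1}-w^k\|-Kr_k^2 .$$

Hence, for small $\delta$,

$$r_k/C\le\|w^k-w^\infty\|\le Cr_k. \tag{2.15}$$

Together with (2.7) and (2.10), this proves (a) and (c). By (2.4), we also have $F(x^\infty)\in D$ and $\rho(w^\infty)=0$.

*Step 2: the number of protected steps.* Put

$$\theta_j=F_j(x^\infty)+|\mu_j^\infty|,$$

and note that at most one of the two terms is nonzero. Let $k<l$ be consecutive protected steps, with $M\ge2^{i_0}$ between them. We claim that

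$$\theta_j>0\quad\text{and}\quad r_{l+2}\le\theta_j\le2r_k\qquad\text{for some }j\in\bar W. \tag{2.16}$$

Suppose that the identification after step $k$ failed. Then $l=k+1$, and $Mr_k^2<y_j^{k+1}<r_k$ for some $j$. By (2.4), (2.11), and (2.15),

$$\|F(x^\infty)-y^{k+1}\|\le C_1r_k^2,$$

with $C_1$ independent of $\bar M$. Thus $r_k^2\le F_j(x^\infty)\le2r_k$. For small $\delta$ we have $j\in I$, and hence $j\in\bar W$ by (1.6). Also $r_{l+2}\le Kr_k^4\le r_k^2$. This proves (2.16) in the present case.

Suppose instead that the identification produced $Z$. Then the trial point $\tilde w$ obtained from $w^l$ was discarded, so $\tilde\mu_i<-M\tilde r^2$ for some $i\in Z^\circ$. Set

$$\theta=\max\Big\{\max_{j\in Z}F_j(x^\infty),\ \max_{j\in Z^\circ}(-\mu_j^\infty)\Big\}.$$

Since $\|w^\infty-w^{k+1}\|\le Kr_k^2$, (2.12) and the definition of $Z$ give $\theta\le Kr_k^2$. For the same reason, $F_j(x^\infty)>0$ outside $Z$, so $\mu^\infty$ vanishes there. As $\|\Phi_Z(w^\infty)\|\le C\theta$, (2.5) yields

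$$\|\tilde w-w^\infty\|\le C_2(\tilde r^2+\theta),$$

with $C_2$ independent of $\bar M$. Consequently,

$$M\tilde r^2<-\tilde\mu_i\le\theta+C_2(\tilde r^2+\theta).$$

Because $M\ge2C_2+1$, we obtain $\tilde r^2<\theta$.

In particular $\theta>0$, and $\theta=\theta_j$ for an index $j$ attaining the maximum. If $F_j(x^\infty)>0$, then $j\in\bar W$ by (1.6). Otherwise $j\in I^\circ$ and $\mu_j^\infty<0$, which again gives $j\in\bar W$. Finally, (2.15) and (2.4) imply

$$r_l\le C\|w^l-w^\infty\|\le C(\tilde r+\theta)\le C\theta^{1/2}.$$

Hence $r_{l+2}\le Kr_l^4\le K\theta^2\le\theta$, and (2.16) is proved.

Let $k_1<k_2<\cdots$ be the protected steps. To each $i\ge i_0$ for which $k_{i+1}$ exists, (2.16) assigns an index $j\in\bar W$. If the same $j$ were assigned to $i$ and to some $i'\ge i+4$, then $k_{i'}\ge k_{i+1}+3$, and

$$\theta_j\le2r_{k_{i'}}\le\tfrac12r_{k_{i+1}+2}\le\tfrac12\theta_j,$$

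which is impossible. Each $j$ is therefore used at most four times. This proves (d).

*Step 3: optimality of the limit.* If the algorithm stops, then $0$ is a local solution of (2.1) with data $(g,Q,a,A)=P(w^\infty)$. Otherwise, by (d), the last series of active-set steps is infinite. Passing to the limit in (2.13) and (2.14), and using Lemma 2.2 with $\lambda=0$, we reach the same conclusion.

The active set $Z_\infty$ at $x^\infty$ lies in $I$, so MPCC-LICQ holds there. Local optimality of $0$ shows that $x^\infty$ is strongly stationary with multiplier $\mu^\infty$. Let $W_\infty=\{j\in Z_\infty^\circ\mid\mu_j^\infty=0\}$. For $\xi\in\mathcal K_A(Z_\infty,W_\infty)$ and small $t>0$, the point $t\xi$ is feasible, and

$$0\le q(t\xi)=\tfrac12t^2Q[\xi].$$

By (1.6) and (a), $(I\setminus Z_\infty)\cup W_\infty\subset\bar W$. Proposition 1.1 now gives piecewise SOSC at $x^\infty$, which proves (b). □

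The constants in Theorem 2.6 do not depend on how small the nonzero constraint values or multipliers of the perturbed problem are. In particular, (c) gives

$$\|w^k-w^\infty\|\le\Gamma^{-1}2^{-2^k}$$

throughout the class. The limit may depend on $w^0$, since the perturbed problem can have many local solutions near $\bar x$.

**Corollary 2.7.** *Let the data depend on a parameter $p\in\mathbf R^s$. Suppose that they and their first two derivatives in $x$ are jointly continuous, and that the second derivatives are $\ell$-Lipschitzian in $x$. Let $\Sigma$ be a compact set of pairs $(p,x)$ such that $x$ is a local solution for $p$ satisfying MPCC-LICQ and FNC.*

*Then there exist $\delta,\Gamma,N$ such that, for every $(p,x)\in\Sigma$ with multiplier $\mu$, Algorithm 2.1 started within $\delta$ of $(x,\mu)$ satisfies assertions* (b) *and* (c) *of Theorem 2.6 and makes at most $N$ protected steps.*

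*Proof.* By MPCC-LICQ, the multiplier is continuous on $\Sigma$. Theorem 2.6, applied at a point of $\Sigma$, therefore gives constants valid in a relative neighborhood of that point. Take a finite subcover. □

For such a family, an outer phase of the kind considered in [8, section 3] has to reach only one fixed accuracy, even at parameter values arbitrarily close to a change of the active set.

## 3. Sharpness issues

Theorem 2.6 asks for two things that [8] does not: FNC, and a bounded number of combinatorial subproblems. We examine them in turn.

### 3.1. Necessity of face nondegeneracy

By a *second-order method* we mean any deterministic rule that selects $x^{k+1}\in\mathcal B$ from the values and the first two derivatives of the data at $x^0,\dots,x^k$. The rule may know the reference problem and may use unlimited computation. The following proof uses a resisting oracle in the manner of [14].

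**Theorem 3.1.** *Assume (1.2) and (1.3), and suppose that FNC fails. Then there exist $\ell$ and a neighborhood $V$ of $\bar x$ with the following property. For every $\delta>0$, every second-order method, and every starting point in $\mathcal B$, some problem in $\mathcal P(\delta,\ell)$ has exactly one local solution $x^\infty$ in $V$, and*

$$\|x^k-x^\infty\|\ge c_0\,4^{-k}\quad\forall k$$

*with some $c_0>0$.*

*Proof.* Complete $\bar F_I$ by affine functions to a local diffeomorphism $z=\Theta(x)$ with $\Theta(\bar x)=0$. Locally, the feasible set becomes the cone

$$X=\{z\mid z_j=0,\ j\in I\setminus I^\circ;\ \ z_j\ge0,\ z_jz_{j^*}=0,\ j\in I^\circ\}.$$

Let $b$ and $S$ be the gradient and Hessian of $\bar f\circ\Theta^{-1}$ at $0$. Then $\langle b,z\rangle=\sum_{j\in I}\bar\mu_jz_j$ and $S[\Theta'(\bar x)\xi]=\bar Q[\xi]$. There exist $\gamma,R>0$ such that

$$\langle b,z\rangle+S[z]\ge\gamma\|z\|^2\qquad\forall z\in X,\ \|z\|\le R. \tag{3.1}$$

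Otherwise, since $\langle b,\cdot\rangle\ge0$ on $X$, normalization would give a unit $\zeta\in X$ with $\langle b,\zeta\rangle=0$ and $S[\zeta]\le0$, contrary to (1.3).

Let $E$ violate (1.5), and put $T=\{z\mid z_j=0,\ j\in I\setminus E\}$. The form $S$ is positive semidefinite on $T$, and $S[v]=0$ for some unit $v\in T$.

Fix a $C^3$ function $\beta$ that vanishes outside $(-1,1)$, equals $1$ on $[1/4,3/4]$, and is strictly monotone on $[-1,1/4]$ and on $[3/4,1]$. For $t>0$ and signs $\varepsilon_i=\pm1$, put

$$h_i=4^{-i}t/2,\qquad p_0=0,\qquad p_{i+1}=p_i+\varepsilon_ih_i/2,\qquad J_i=[p_i-h_i,p_i+h_i],$$

$$\psi(s)=\max\{|s|-h_0,0\}^3-\sum_{i\ge0}h_i^3\,\beta\big(\varepsilon_i(s-p_i)/h_i\big).$$

The intervals $J_i$ shrink to a point $s_\infty$ with $|s_\infty|\le t/2$. The $i$th summand is supported in $J_i$ and is constant on $J_{i+1}$. Hence $\psi''$ is Lipschitzian with an absolute constant, and $\psi'(s_\infty)=\psi''(s_\infty)=0$. Moreover, $\psi$ strictly decreases to the left of $s_\infty$ and strictly increases to the right.

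Let $e_E$ be the indicator vector of $E$, and write $u=z-te_E$ and $u_\perp=u-\langle v,u\rangle v$. Define

$$\varphi(z)=\langle b,z\rangle+\kappa\sum_{j\in I^\circ\setminus E}z_j+\tfrac12S[u]+\tfrac\kappa2\|u_\perp\|^2+\psi(\langle v,u\rangle),$$

where $\kappa>0$ is small and $t$ is small compared with $\kappa$. Then $(\varphi\circ\Theta,\bar F)\in\mathcal P(\delta,\ell)$, with $\ell$ independent of $\delta,\kappa,t$ and the signs.

Let $z$ be a local minimizer of $\varphi$ on $X$ with $\|z\|<R$. Since $X$ is a cone, $\langle\varphi'(z),z\rangle=0$. By (3.1) and the bound $|\psi'(s)|\le C(s-s_\infty)^2$,

$$\gamma\|z\|^2\le Ct\|z\|+C\|z\|^3 .$$

After reducing $R$, independently of $\kappa$ and $t$, we obtain $\|z\|\le Ct$. At such points, $\partial\varphi/\partial z_j\ge\kappa-Ct>0$ for $j\in I^\circ\setminus E$. A positive coordinate can be decreased within $X$, so $z\in T$.

The set $T\cap X$ is convex and contains $z^\infty=te_E+s_\infty v$. On this set,

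$$\varphi(z)=\tfrac12S[u_\perp]+\tfrac\kappa2\|u_\perp\|^2+\psi(\langle v,u\rangle),$$

which strictly decreases along the segment from any other point to $z^\infty$. Thus $z=z^\infty$. Conversely, $z^\infty$ is a local minimizer on $X$, because near it, setting the coordinates $j\in I^\circ\setminus E$ to zero does not increase $\varphi$. Let $V$ and $x^\infty$ correspond to $\{\|z\|<R\}$ and $z^\infty$.

It remains to choose the signs. When the method produces $x^k$, put $s_k=\langle v,\Theta(x^k)-te_E\rangle$. Take $\varepsilon_k=1$ if $s_k\le p_k$, and $\varepsilon_k=-1$ otherwise. Then $\operatorname{dist}(s_k,J_{k+1})\ge h_k/4$. The data at $x^k$ therefore do not depend on the later signs, so the construction is consistent. Finally, $|s_k-s_\infty|\ge4^{-k}t/8$, and $\Theta$ is Lipschitzian on $\mathcal B$. □

Thus, at a solution satisfying MPCC-LICQ and piecewise SOSC, a second-order method with properties (a)–(c) of Theorem 2.6 for every $\ell$ exists if and only if FNC holds.

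### 3.2. Cost of the protected step

In the setting of Theorem 2.6, (1.6) and FNC show that each short local solution of (2.1) is the Newton–Lagrange step for (1.4) with $Z=I\setminus E$, where $E$ is a release set. There are at most $3^h$ such candidates, where $h$ is the number of pairs meeting $\bar W$. Testing (2.2) is a global minimization of (2.1) over a ball.

The next result shows that combinatorial difficulty belongs to the task itself. Its proof adapts the copositivity reductions of [13, 1].

**Proposition 3.2.** *From a graph and an integer $\kappa\ge1$ one can construct, in polynomial time, an MPCC with affine $G,H$ and a quadratic objective depending on $t\ge0$, with the following properties. For $t=0$, the origin is a local solution satisfying MPCC-LICQ and FNC. For every $t>0$, local solutions exist, and any point within $t/3$ of one of them reveals whether the graph has a stable set of size $\kappa$.*

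*Proof.* Let the graph have $\nu$ vertices, adjacency matrix $U$, and stability number $\alpha$. Let $e$ denote vectors of ones, and put

$$B=2\nu\big((2\kappa-1)(\mathrm{Id}+U)-2ee^{\rm T}\big)+\mathrm{Id}.$$

The minimum of $(\mathrm{Id}+U)[u]$ on the unit simplex is $1/\alpha$ [12]. So $B$ is positive on the simplex if $\alpha<\kappa$, and takes a negative value there if $\alpha\ge\kappa$.

Take an even integer $\sigma>\max|B_{ij}|$. In the variables $(u,s,v)\in\mathbf R^\nu\times\mathbf R\times\mathbf R^{\nu+1}$, set

$$f=B[u]+\sigma(s+\langle e,u\rangle-t)^2+\langle e,v\rangle,\qquad G=(u,s),\qquad H=v.$$

The matrix of the quadratic form in $(u,s)$ has positive entries. This gives (1.3) for $t=0$, and existence of solutions for all $t$. Each of its principal minors is either odd or $\sigma$ times an odd number, so FNC holds. MPCC-LICQ is evident.

At a local solution, $v=0$. If $s>0$, then $s+\langle e,u\rangle=t$, and $u$ locally minimizes $B[\cdot]$ on the nonnegative orthant. The principal minors of $B$ are odd, so $u=0$. Hence $s=t$ and $\alpha<\kappa$.

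If $s=0$, stationarity gives $\langle e,u\rangle\ge t$ and

$$B[u]=-\sigma(\langle e,u\rangle-t)\langle e,u\rangle\le0,$$

so that $\alpha\ge\kappa$. The coordinate $s$ therefore decides the question. □

Suppose that some method had properties (a)–(c) of Theorem 2.6 on these problems, with $\delta^{-1}$ and $\Gamma$ at most exponential in a polynomial of the input size. One iteration from $\bar w$, for a suitable $t$ of polynomial bit length, would give an error below $t/3$. Unless P = NP, that iteration cannot run in polynomial time.

## 4. Examples

The following examples are computed analytically; we report no numerical experiments. In the first three, $n=2$, $G(x)=x_1$, and $H(x)=x_2$. The reference problem corresponds to $p=0$, with $\bar w=0$ and $\bar Q=\mathrm{Id}$. Theorem 2.6 thus applies to all small $p$, with one neighborhood and one rate constant.

*Example 4.1.* Let $f(x)=\frac12(x_1-p)^2+\frac12x_2^2$ with $p>0$. The only strongly stationary point is $(p,0)$. Started at $x^0=0$, Algorithm 2.1 of [8] declares both constraints active, whatever the threshold. Its primal iterates remain at the origin, where the multiplier of $G$ is $-p$. The radius of convergence of that method therefore tends to zero with $p$.

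*Example 4.2.* Let $f(x)=\frac12x_1^2+\frac13x_1^3+\frac12x_2^2-px_2$ with $p>0$. This is a variant of an example of Leyffer and Munson [10], also discussed in [15]. The only local solution is $(0,p)$. At $(s,0)$ with $s>0$, the subproblem has two local solutions, leading to

$$\big(s^2/(1+2s),\,0\big)\qquad\text{and}\qquad(0,p).$$

The first is always the nearer one. Choosing the local solution of least norm thus gives convergence to the origin, which is not strongly stationary. Requirement (2.2) cannot be omitted.

*Example 4.3.* Let $f(x)=\frac12\|x\|^2-p(x_1+x_2)-|x_1-x_2|^3$ with small $p>0$. Consider the Taylor model at $(s,0)$, where $p\le s\le p+10p^2$. Its minimum on the first half-axis is $-p^2/2-p^3+O(p^4)$. Its minimum on the second is $-p^2/2-7p^3+O(p^4)$, attained at

$$x_2=\frac{p+3s^2}{1-6s}=p+9p^2+O(p^3).$$

By symmetry, solving the subproblems globally makes the iterates alternate between the two half-axes without converging. The restriction of the comparison in (2.2) to a ball is therefore needed as well.

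*Example 4.4.* Let $G(x)=(x_1,x_2)$, $H(x)=(x_3,x_4)$, and

$$\bar f(x)=\tfrac12(x_1^2+x_2^2)+bx_1x_2+x_3+x_4 .$$

At the origin, piecewise SOSC holds for $b>-1$, while the strong second-order condition holds only for $|b|<1$. For $b>1$, adding $-p(x_1+x_2)$ to the objective splits the solution into two. Theorem 2.6 nevertheless gives uniform quadratic convergence for every $b>-1$ other than $b=1$. For $b=1$, Theorem 3.1 shows that no second-order method can achieve it for all $\ell$.

## References

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] J. F. Bonnans, *Local analysis of Newton-type methods for variational inequalities and nonlinear programming*, Appl. Math. Optim., 29 (1994), pp. 161–186.

[3] A. L. Dontchev and R. T. Rockafellar, *Newton's method for generalized equations: A sequential implicit function theorem*, Math. Program., 123 (2010), pp. 139–159.

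[4] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1999), pp. 14–32.

[5] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

[6] L. Guo, G.-H. Lin, and J. J. Ye, *Solving mathematical programs with equilibrium constraints*, J. Optim. Theory Appl., 166 (2015), pp. 234–256.

[7] F. Harder, P. Mehlitz, and G. Wachsmuth, *Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method*, SIAM J. Optim., 31 (2021), pp. 1459–1488.

[8] A. F. Izmailov and M. V. Solodov, *An active-set Newton method for mathematical programs with complementarity constraints*, SIAM J. Optim., 19 (2008), pp. 1003–1027.

[9] H. Th. Jongen, V. Shikhman, and S. Steffensen, *Characterization of strong stability for C-stationary points in MPCC*, Math. Program., 132 (2012), pp. 295–308.

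[10] S. Leyffer and T. S. Munson, *A globally convergent filter method for MPECs*, preprint, Argonne National Laboratory, 2007.

[11] Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, UK, 1996.

[12] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[13] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, arXiv:2604.18192, 2026.

[16] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

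[17] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[18] S. Scholtes, *Nonconvex structures in nonlinear programming*, Oper. Res., 52 (2004), pp. 368–383.
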